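# On exact simulation of fractional Brownian and Matérn fields at adaptively chosen points

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We develop an exact local simulation method for fractional Brownian motion on $\mathbb R^d$ and for Matérn fields of non-integer smoothness. The user requests the field at arbitrary real locations, each of which may depend on the values already seen. In the RAM model, $n$ requests are served in expected total time $O(n)$, plus one search among the earlier locations per request. A search takes time $O(\log n)$ in general, and $O(1)$ when intervals are bisected or a lattice is explored from neighbor to neighbor. The constants depend only on the dimension and the smoothness. They do not depend on the locations, their spacing, or the rule that selects them.

**KEYWORDS AND PHRASES.** Random variate generation. Fractional Brownian motion. Matérn field. Adaptive sampling. Rejection method. Series method. Expected time analysis.

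**AMS MATHEMATICS SUBJECT CLASSIFICATION:** Primary 65C10. Secondary 60G15, 60G22, 60G60, 68U20.

## Introduction

This paper gives an exact algorithm that reveals a non-Markovian Gaussian field one point at a time, at locations chosen while the simulation runs. Such a tool is needed whenever a search, a random walk or an adaptive numerical scheme decides where the field is looked at next. Devroye (2010) distinguishes three ways of simulating a process:

(i) *global* methods, in which all locations are known in advance;

(ii) *local* methods, in which new locations are inserted among the old ones;

(iii) *extrapolation* methods, which move forward in time.

He asks for exact algorithms whose expected time is uniformly bounded over all inputs, and provides them for several Brownian processes. For Brownian motion itself, a new point costs one normal variate once its two neighbors have been located. His local methods all rest on the Markov property.

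For fractional Brownian motion, and for the Matérn fields of spatial statistics, the conditional law of a new value generally involves every earlier value. The standard exact method updates a Cholesky factor or an inverse covariance matrix, at a cost of order $n^2$ for the $n$-th point. Walter and Wiese (2020) use it for adaptive bisection, and Baptista, Hosseini and Hsu (2026) contrast it with the Brownian case.

Faster methods give up adaptivity or exactness. Circulant embedding (Davies and Harte, 1987; Wood and Chan, 1994; Stein, 2002) takes time $O(n\log n)$ but needs a regular grid. Conditionalized midpoint displacement (Norros, Mannersalo and Wang, 1999) is approximate. So are the nearly linear methods for scattered points of Feischl, Kuo and Sloan (2018) and Schäfer, Sullivan and Owhadi (2021), which also need the points in advance. Chen, Dong and Ni (2019) obtain fractional Brownian paths with a guaranteed uniform error by refining a whole dyadic grid.

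We show that the Markov property can be dispensed with. Let $X$ be fractional Brownian motion on $\mathbb R^d$ with $0<H<1$, or a Matérn field whose smoothness $H>0$ is not an integer. Theorem 1 states the following.

> Any adaptive procedure that evaluates $X$ at $N$ points, where $N$ may be random, can be served exactly in expected time $C(d,H)\,\mathbb E\{N\}$, plus one search per point. The $n$-th search takes time $O(\log n)$, and $O(1)$ for bisection and lattice exploration.

Thus the total cost drops from order $n^3$ to order $n\log n$ or $n$, as for Brownian motion. The points may cluster at any rate, so the covariance matrix may be arbitrarily ill-conditioned. The bound is on the total time, and an individual request may cost more than the average.

We work in the RAM model of Devroye (1986). One unit of time buys an exact arithmetic operation, a comparison, an elementary function, a uniform variate, or an access to a table indexed by tuples of integers. The floor function is included. We use it only to find grid cells and to form integer counts.

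The method starts from an auxiliary copy $W$ of the field, which we can approximate but never evaluate exactly. We subtract from $W$ a spline that interpolates it at the requested points, and add a spline $F$ with known coefficients. The answers are then values of $F$. Each coefficient of $F$ is drawn by a Gibbs step that preserves the law of the whole field. These steps are bounded, so their accumulated effect can be estimated by looking at one of them at random.

Several ingredients are borrowed. Exchanging one interpolant for another recalls conditioning by kriging (Chilès and Delfiner, 1999). The expansion of $W$ follows Frazier and Jawerth (1990) and Benassi, Jaffard and Roux (1997). The interpolant is a spline version of the extension of Whitney (1934), built on nets like those of Beygelzimer, Kakade and Langford (2006); see Fefferman and Klartag (2009) for fast Whitney extension. Large coefficients are treated as record-breakers (Blanchet and Sigman, 2011). We also use a randomly placed window as in Neal (2003), the Poisson acceptance test of Beskos, Papaspiliopoulos and Roberts (2006), and the series method (Devroye, 1986).

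We treat the field first, then the geometry of the requests, and then the algorithm. Three technical proofs are in the Appendix.

## Notation

On $\mathbb R^d$, $|\cdot|$ is the maximum norm and $\|\cdot\|$ is the Euclidean norm. For a multi-index, $|\alpha|$ is its order. Throughout, $H>0$ is not an integer, $\ell=\lfloor H\rfloor$, and $X$ is a centered Gaussian field of one of two types.

**(F)** Fractional Brownian motion. Here $0<H<1$, $X(0)=0$, and
$$\mathbb E\{(X(t)-X(s))^2\}=\|t-s\|^{2H}=\int|e^{i\omega\cdot t}-e^{i\omega\cdot s}|^2f(\omega)\,d\omega,$$
where $f$ is a constant multiple of $\|\omega\|^{-d-2H}$.

**(S)** A stationary field with $\mathbb E\{X(s)X(t)\}=\int e^{i\omega\cdot(t-s)}f(\omega)\,d\omega$. Here $f$ is even and smooth, can be evaluated in constant time, and satisfies
$$f(\omega)\ge C^{-1}(1+|\omega|)^{-d-2H},\qquad|\partial^\alpha f(\omega)|\le C_\alpha(1+|\omega|)^{-d-2H-|\alpha|}\quad\text{for all }\alpha.$$

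The Matérn field, with $f$ proportional to $(\tau^2+\|\omega\|^2)^{-H-d/2}$, is of type (S). Its variance and the parameter $\tau$ are removed by rescaling.

The *queries* are distinct points $t_1,t_2,\ldots$. In case (F) we agree that $t_1=0$. Let $T_nu$ be the Taylor polynomial of degree $\ell$ of a function $u$ at $t_n$. The *answer* to query $n$ is $T_nX$, so it includes derivatives when $H>1$. A *strategy* chooses the next query, or stops, as a measurable function of the earlier answers and of private randomness. Its number of queries is $N\ge1$.

Put $\delta_n=\min_{i<n}|t_n-t_i|$, with $\delta_1=\infty$. A *hint* for query $n$ is an index $j<n$ such that
$$|t_n-t_j|\le2\min(\delta_n,\delta_j).$$

The letter $C$ denotes constants that depend only on $d$, $H$ and $f$. Finitely many of them are built into the program. We use an integer $L\ge2d+2$, and write $\gamma$ for exponents of the form $k/L$, where $k$ depends only on $d$ and $H$. Only finitely many such exponents occur, and we fix $L$ so large that all of them satisfy
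$$\gamma\le\min(H/4,1/2).\tag{1}$$
We then fix an integer $m$ with $2m\ge L+2H+2d$, and put $A=m+2$ and $K=4A$. Finally, $U$ is uniform on $[0,1]$ and $E$ is standard exponential.

## The field: A series representation

A *level* is a number $r=2^k$, with $k\in\mathbb Z$ in case (F) and $k\le0$ in case (S). In case (S), $r=1$ is the *top level*. Case (F) has no top level. A *site* is a pair $\lambda=(r_\lambda,x_\lambda)$, where $r_\lambda$ is a level and $x_\lambda\in r_\lambda\mathbb Z^d$. For two sites $\lambda,\nu$, set
$$\Delta=\frac{\max(r_\lambda,r_\nu)}{\min(r_\lambda,r_\nu)},\qquad\Theta=1+\frac{|x_\lambda-x_\nu|}{\max(r_\lambda,r_\nu)},\qquad D(\lambda,\nu)=\Delta\Theta.$$

Then $\log D$ is a metric. Indeed, write $D=\Delta+u$ with $u=|x_\lambda-x_\nu|/\min(r_\lambda,r_\nu)$. The endpoints of a two-step path have
$$D\le\Delta_1\Delta_2+\Delta_2u_1+\Delta_1u_2\le D_1D_2.$$
Counting level by level, the ball $\mathcal B(\lambda,y)=\{\nu:\log D(\lambda,\nu)\le y\}$ satisfies
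$$\#\mathcal B(\lambda,y)\le Ce^{(d+1)y},\tag{2}$$
and it can be listed in time $Ce^{(d+1)y}$. An array $z=(z_\nu)$ is *tame* if $z_\nu=O(1+\log D(\nu_0,\nu))$ for a fixed site $\nu_0$. By (2) and the Borel–Cantelli lemma, an array of i.i.d. normals is almost surely tame.

Let $\chi$ be the density of the sum of $2m$ independent uniform vectors on $[-1/2,1/2]^d$. This is a tensor product B-spline with support $[-m,m]^d$. Put
$$\chi_\lambda(t)=\chi((t-x_\lambda)/r_\lambda),\qquad h_\lambda=r_\lambda^H\chi_\lambda.$$

**LEMMA 1.** *There are smooth real functions $\Psi_\nu$ and real numbers $Q_{\lambda\nu}$ with the following properties.*

*(i) For $|\alpha|\le\ell+1$,*
$$|\partial^\alpha\Psi_\nu(t)|\le Cr_\nu^{H-|\alpha|}(1+|t-x_\nu|/r_\nu)^{-L}.$$

*(ii) For tame $z$, let $X_z=\sum z_\nu\Psi_\nu$ in case (S), and $X_z=\sum z_\nu(\Psi_\nu-\Psi_\nu(0))$ in case (F). The series and its derivatives of order at most $\ell$ converge absolutely and locally uniformly. If $Z$ is an array of i.i.d. standard normals, then $X_Z$ has the law of $X$.*

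*(iii) We have $|Q_{\lambda\nu}|\le C\Delta^{-H-d}\Theta^{-L}$. The row $Q_\lambda=(Q_{\lambda\nu})_\nu$ satisfies $X_{Q_\lambda}=h_\lambda$ in case (S), and $X_{Q_\lambda}=h_\lambda-h_\lambda(0)$ in case (F).*

*(iv) Each of the numbers $Q_{\lambda\nu}$ and $r_\nu^{|\alpha|-H}\partial^\alpha\Psi_\nu(t)$, $|\alpha|\le\ell$, can be computed to within $\epsilon\le1$ in time $C\epsilon^{-d/L}$.*

[Proof in the Appendix.]

## The field: Coefficients on demand

The auxiliary field is $W=X_Z$, with $Z$ i.i.d. standard normal. To truncate its series with certainty, we need bounds on the coefficients that have not been generated.

Let $\Pi$ be a Poisson process of pairs $(\nu,y)$, $y\ge1$, with intensity $y\,dy/(e^{y^2/2}-1)$ at each site $\nu$. A site has no point above $y$ with probability $1-e^{-y^2/2}$. Let $R_\nu$ be the height of its highest point. If it has none, let $R_\nu$ be an independent copy of $\sqrt{2E}$ conditioned to be less than one. Then $R_\nu$ is distributed as $\sqrt{2E}$, and with independent uniforms $U_\nu$, the variables
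$$Z_\nu=R_\nu\cos(2\pi U_\nu)$$
are i.i.d. standard normal.

Define the region $\mathcal A_\lambda=\{(\nu,y):y\ge1,\ \nu\in\mathcal B(\lambda,y)\}$. By (2), it contains finitely many points of $\Pi$. Let $M_\lambda$ be their greatest height, or $1$ if there are none. Then
$$|Z_\nu|\le M_\lambda+\log D(\lambda,\nu)\quad\text{for all }\nu.\tag{3}$$

Choose $C_1$ such that $\#\mathcal B(\lambda,y)/(e^{y^2/2}-1)\le C_1e^{-y^2/4}$ for all $\lambda$ and all $y\ge1$. In the next algorithm, the table entries $M[\mu]$ have default value $1$.

```
Algorithm INSPECT(λ)
If λ is marked then return
Repeat a Poisson(2 C₁ exp(−1/4)) number of times:
    Generate E, U.  Set y ← √(1 + 4E)
    If U C₁ exp(−y²/4) ≤ #B(λ,y) / (exp(y²/2) − 1) then
        Pick ν uniformly in B(λ,y)
        If no site of B(ν,y) is marked then
            Record (ν,y), and update the greatest height at ν
            For all μ in B(ν,y):  M[μ] ← max(M[μ], y)
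Mark λ
```

**LEMMA 2.** *For any adaptive sequence of calls, the recorded points are distributed as the points of $\Pi$ in the union of the regions $\mathcal A_\lambda$ of the marked sites. After INSPECT$(\lambda)$, we know $M_\lambda$ and can obtain $Z_\lambda$ in constant time. Given the past of the computation, a call takes expected time at most $C$.*

**PROOF.** The first test thins a Poisson process of intensity $C_1ye^{-y^2/4}$. Together with the choice of $\nu$, it yields a fresh copy of $\Pi$ on $\mathcal A_\lambda$. The second test discards exactly the points that lie in previously explored regions. This gives the right law, because the restriction of $\Pi$ to the unexplored set is Poisson given what has been seen.

Every recorded point in $\mathcal A_\lambda$ has updated $M[\lambda]$, so $M[\lambda]=M_\lambda$. The region $\mathcal A_\lambda$ contains all points at the site $\lambda$, so $Z_\lambda$ can be completed and stored when first needed. By (2), the expected time is at most
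$$C+C\int_1^\infty e^{(d+1)y}\,ye^{-y^2/4}\,dy.\qquad\square$$

From now on, a *step* is either a unit-time operation or a call of INSPECT. Reading a coefficient $Z_\nu$ takes a bounded number of steps.

## The queries: Ranks, owners and interpolation

Everything in this section is deterministic.

**Ranks.** Each query receives a permanent *rank* $\rho_n$. In case (F), $\rho_1=\infty$. Otherwise, $\rho_n$ is the smallest level $r$ for which some $q<n$ has
$$\rho_q>r\quad\text{and}\quad|t_n-t_q|\le2r,$$
and we *link* $n$ to one such $q$. If no level qualifies, which happens only in case (S), then $\rho_n=1$ and $n$ has no link.

For $i<n$, the level $\min(\rho_i,\rho_n)/2$ did not qualify for $n$. Hence
$$|t_i-t_n|>\min(\rho_i,\rho_n).\tag{4}$$
Let $\mathcal N_r=\{i:\rho_i\ge r\}$. Let $n[r]$ be the first member of $\mathcal N_r$ on the path of links that starts at $n$. Ranks at least double along links, so
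$$n[r]\le n,\qquad|t_n-t_{n[r]}|\le2r.\tag{5}$$

**Owners.** The *owner* $o(\lambda)$ of a site $\lambda=(r,x)$ is the smallest $i\in\mathcal N_r$ with $|t_i-x|\le Ar$, if there is one. Later queries never change an owner. The *parents* of $\lambda$ are the sites $(2r,x')$ with $|x-x'|\le mr$. Top-level sites have no parents.

**LEMMA 3.** *If $o(\lambda)=n$, then $h_\lambda$ vanishes near $t_1,\ldots,t_{n-1}$, and every parent of $\lambda$ has an owner that is at most $n$.*

**PROOF.** Let $\lambda=(r,x)$ and $i<n$. Since $i[r]<n$, we have $|t_{i[r]}-x|>Ar$. By (5), $|t_i-x|>mr$.

If $(2r,x')$ is a parent, put $q=n[2r]$. This is $n$ itself or its link, so $|t_q-t_n|\le2r$. Hence $|t_q-x'|\le(2+A+m)r=2Ar$. $\square$

**The interpolant.** We need three standard facts about B-splines (de Boor, 1978). First, there are weights such that
$$\chi_{\lambda'}=\sum_\lambda w_{\lambda\lambda'}\chi_\lambda,\tag{6}$$
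where the sum is over the sites that have $\lambda'$ as a parent. Explicitly, $w_{\lambda\lambda'}=\prod_i2^{1-2m}\binom{2m}{m+k_i}$ with $k=(x_\lambda-x_{\lambda'})/r_\lambda$. Second, there are constants $b_\alpha$ such that, at every level $r$, a polynomial $P$ of degree at most $\ell$ can be written as
$$P=\sum_{r_\lambda=r}\beta_\lambda(P)\chi_\lambda,\qquad\beta_\lambda(P)=\sum_{|\alpha|\le\ell}b_\alpha r^{|\alpha|}\partial^\alpha P(x_\lambda).$$
Third, expansions in the B-splines of one level are unique. Consequently, below the top level,
$$\beta_\lambda(P)=\sum_{\lambda'}w_{\lambda\lambda'}\beta_{\lambda'}(P).\tag{7}$$

For an owned site $\lambda$ and $u\in C^\ell$, define the *surplus*
$$S_\lambda(u)=r_\lambda^{-H}\Big(\beta_\lambda(T_{o(\lambda)}u)-\sum_{\lambda'}w_{\lambda\lambda'}\,\beta_{\lambda'}(T_{o(\lambda')}u)\Big),$$
where $\lambda'$ runs over the parents. It has the form
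$$S_\lambda(u)=\sum_i\sum_{|\alpha|\le\ell}\kappa_{i\alpha}\,r_\lambda^{|\alpha|-H}\partial^\alpha u(t_i),\tag{8}$$
with at most $C$ terms, $|\kappa_{i\alpha}|\le C$, and $|t_i-x_\lambda|\le3Ar_\lambda$. Below the top level, (7) shows that it vanishes on polynomials of degree at most $\ell$.

An owned site is *active* if it is at the top level, or if one of its parents has a different owner. By (7), $S_\lambda=0$ for all other owned sites. Let $\Lambda_n$ be the set of active sites with owner at most $n$.

A level $r$ is *busy* for $n$ if $r=\rho_n$ or $\delta_n/K\le r\le\rho_n$. Let $k_n$ be the number of these levels. A single $k_n$ can be large, but the average is bounded.

**LEMMA 4.** *(i) We have $k_1+\cdots+k_n\le Cn$ and $\#\Lambda_n\le Cn$.*

*(ii) Let $u\in C^\ell$, with $u(0)=0$ in case (F). For each $i\le n$, the function*
$$I_nu=\sum_{\lambda\in\Lambda_n}S_\lambda(u)h_\lambda$$
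*coincides with $T_iu$ near $t_i$.*

**PROOF.** (i) Let $r<\rho_i$ be busy for $i\le n$. Applying (5) to the nearest earlier query gives $i'<i$ in $\mathcal N_r$ with $|t_i-t_{i'}|\le(K+2)r$. Let $q$ be whichever of $i,i'$ has the smaller rank. By (4), $r\le\rho_q<(K+2)r$. Charge the pair $(i,r)$ to $q$.

For a given $q$, at most $C$ levels $r$ are possible. For each of them, (4) allows at most $C$ members of $\mathcal N_r$ within $(K+2)r$ of $t_q$. This proves the first bound.

If an active site of level $r$ is owned by $i$, then either $r$ is the top level, or a parent has an earlier owner, within $(3A+m)r\le Kr$ of $t_i$. In both cases $r$ is busy for $i$. A query owns at most $(2A+1)^d$ sites per level, which gives the second bound.

(ii) By (5), every site whose closed support contains $t_i$ has an owner that is at most $i$. The supports of its parents contain $t_i$ too. Let $V_r$ be the sum of $\beta_\lambda(T_{o(\lambda)}u)\chi_\lambda$ over these sites of level $r$, and put $V_2=0$ in case (S). By (6), near $t_i$,
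$$V_r-V_{2r}=\sum_{\lambda\in\Lambda_n,\ r_\lambda=r}S_\lambda(u)h_\lambda.$$
For small $r$, all owners in $V_r$ equal $i$, so $V_r=T_iu$ near $t_i$. In case (F), for large $r$, all owners equal $1$, so $V_r=0$. Since $\Lambda_n$ is finite, summing over finitely many levels proves the claim. $\square$

**LEMMA 5.** *After one search, the rank of query $n$, the active sites that it owns, and their representations (8) can be found in time $C(1+k_n)$. Suppose that each active site receives a permanent number $a_\lambda$ when it appears, and put*
$$F_n=\sum_{\lambda\in\Lambda_n}a_\lambda h_\lambda.$$
*Then $T_nF_n$ can be computed exactly in additional time $C(1+k_n)$. The search takes time at most $C\log(n+1)$. It takes time at most $C$ if every query after the first comes with a hint.*

[Proof in the Appendix.]

## The local method: One site

Active sites are processed one by one. A processed site $\mu$ has a stored number $a_\mu$. We define, but never compute exactly,
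$$c_\mu=a_\mu-S_\mu(W),\qquad Z^*=Z+\sum_\mu c_\mu Q_\mu,$$
where $c_\mu=0$ for all unprocessed sites. The algorithm will guarantee that $|c_\mu|\le1$.

In case (F), active sites have owners greater than $1$, so $h_\mu(0)=0$ by Lemma 3. In both cases, therefore, $X_{Z^*}=W+\sum c_\mu h_\mu$. When exactly the sites of $\Lambda_n$ have been processed,
$$X_{Z^*}=(W-I_nW)+F_n,$$
and Lemma 4 gives
$$T_nX_{Z^*}=T_nF_n.\tag{9}$$
The right side can be computed exactly. It remains to choose the $a_\mu$ so that $Z^*$ stays i.i.d. normal.

**A bounded Gibbs step.** Let $\lambda$ be the next site, and put
$$v=\sum_\nu Q_{\lambda\nu}^2>0,\qquad\xi=\sum_\nu Q_{\lambda\nu}Z^*_\nu.$$
Draw $U$, then draw $c$ from the density proportional to
$$\exp(-c\xi-vc^2/2),\qquad-U\le c\le1-U,\tag{10}$$
and replace $Z^*$ by $Z^*+cQ_\lambda$.

For fixed $\lambda$, this move preserves the i.i.d. normal law. Under that law, $\zeta=\xi/v$ is normal with variance $1/v$ and is independent of $Z^*-\zeta Q_\lambda$. Formula (10) says that $\zeta+c$ is a fresh draw from the conditional law of $\zeta$ given $\zeta-U$.

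We must perform this move so that $a_\lambda=c+S_\lambda(W)$ is known exactly. We therefore propose $a_\lambda$ directly, and use the unknown quantities only in comparisons.

**Comparisons.** Suppose that a number $y$ can be computed to within any $\epsilon\le1$ in $G\epsilon^{-1/2}$ steps. Let $V$ be an independent variate with density at most one. Compute approximations with $\epsilon=1,1/2,1/4,\ldots$ until one of them differs from $V$ by more than $\epsilon$. The stage $\epsilon=2^{-k}$ fails only if $|V-y|\le2^{1-k}$. Hence the sign of $V-y$ is found in at most $CG$ steps on average. All comparisons in the algorithm below are made in this way.

**LEMMA 6.** *Let $\mu$ be active. Suppose that we know $M\ge1$ such that $|Z_\nu|\le M+\log D(\mu,\nu)$ for all $\nu$. Then $S_\mu(W)$ can be computed to within $\epsilon\le1$ in $C(M/\epsilon)^\gamma$ steps.*

[Proof in the Appendix.]

Note that $c_\mu$ is determined by $a_\mu$ and $W$ alone. Approximating it never requires another $c_{\mu'}$, so there is no recursion through the history.

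**An estimate of the exponent.** From a site $\lambda$, jump to a random site $\nu$ as follows. Choose $k\in\mathbb Z$ with probability proportional to $2^{-|k|H/2}$, and a vector $\Gamma$ of independent standard Cauchy variates. Put
$$r_\nu=2^kr_\lambda,\qquad x_\nu=r_\nu\left\lfloor\frac{x_\lambda+\max(r_\lambda,r_\nu)\Gamma}{r_\nu}\right\rfloor.$$
The probability $p(\lambda,\nu)$ of this jump is explicit in terms of arc tangents. Each coordinate of $\Gamma$ must fall in an interval of length at least $1/\Delta$ inside $[-\Theta,\Theta]$. Also, $\Delta=2^{|k|}$ and $\Theta\le2+|\Gamma|$. With (1), these facts give
$$p(\lambda,\nu)\ge C^{-1}\Delta^{-d-H/2}\Theta^{-2d},\qquad\mathbb E\{D(\lambda,\nu)^\gamma\}\le C.\tag{11}$$

Jump from $\lambda$ to $\nu$, and then from $\nu$ to $\mu$. For $|c|\le1$, set
$$Y(c)=c\,\frac{Q_{\lambda\nu}}{p(\lambda,\nu)}\left(Z_\nu+\frac c2Q_{\lambda\nu}+c_\mu\frac{Q_{\mu\nu}}{p(\nu,\mu)}\right).$$
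If $\nu$ lands above the top level, $Y(c)$ is zero. If $\mu$ does, the last term is zero.

By Lemma 1(iii) and (11), $|Q_{\lambda\nu}|/p(\lambda,\nu)\le C\Delta^{-H/2}\Theta^{-1}$. This decay absorbs the logarithm in (3). Since $\Delta$ and $\Theta$ are symmetric, we also have $|Q_{\mu\nu}|/p(\nu,\mu)\le C$. So there is a constant $C_2\ge1$ such that
$$|Y(c)|\le C_2M_\lambda,\qquad\mathbb E\{Y(c)\}=c\xi+vc^2/2,\tag{12}$$
where the expectation is over the two jumps.

```
Algorithm UPDATE(λ)
INSPECT(λ).  Set B ← C₂ M_λ
Compute s with |s − S_λ(W)| ≤ 1.  Generate U
Repeat
    Generate a uniformly on [s−2, s+2]     (c stands for a − S_λ(W))
    Decision ← "Reject"
    If −U ≤ c ≤ 1−U then
        Generate P, Poisson with mean 2B
        Generate P independent pairs of jumps, defining Y_1(c),...,Y_P(c)
        Generate V_1,...,V_P uniformly on [−B,B]
        If V_k > Y_k(c) for all k then Decision ← "Accept"
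Until Decision = "Accept"
Store a_λ ← a
```

**LEMMA 7.** *Condition on $\Pi$, on $Z$, and on all earlier updates. Then $c_\lambda$ has the law described by (10), so that $|c_\lambda|\le1$. The expected number of steps of UPDATE$(\lambda)$ is at most $Ce^{C_3M_\lambda}$, for a constant $C_3$.*

**PROOF.** Condition on $U$ as well. The proposed $c$ is uniform on an interval of length four that contains $[-1,1]$. By (12), the number of indices $k$ with $V_k\le Y_k(c)$ is Poisson with mean $B+c\xi+vc^2/2\in[0,2B]$. A proposal in the window is thus accepted with probability
$$\exp(-B-c\xi-vc^2/2).$$
This gives (10), and the expected number of iterations is at most $4e^{2B}$.

By (3) and the triangle inequality, Lemma 6 applies to a processed site $\mu$ with $M=M_\lambda+\log D(\lambda,\mu)$. Put $G=M_\lambda D(\lambda,\nu)D(\nu,\mu)$. Every factor in $Y(c)$, including the reciprocal jump probabilities, is at most $CG^{2d+H}$ in absolute value. By Lemmas 1(iv) and 6, we can therefore compute $Y(c)$ to within $\epsilon$ in $C(G/\epsilon)^\gamma$ steps.

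By (1) and (11), a comparison of $V_k$ with $Y_k(c)$ takes at most $CM_\lambda$ steps on average. The same bound holds for computing $s$ and for the window test, in which $a$ is the independent variate. An iteration thus takes at most $CM_\lambda^2$ steps on average, and Wald's identity finishes the proof. $\square$

## The local method: The complete algorithm

```
Algorithm LOCAL(t_n)
Search, and find the active sites owned by n        (Lemma 5)
For each such site λ, in lexicographic order:  UPDATE(λ)
Return T_n F_n                                      (Lemma 5)
```

**THEOREM 1.** *Let $X$ be fractional Brownian motion on $\mathbb R^d$ with $0<H<1$, or a stationary field of type (S) with non-integer $H>0$. There is a constant $C=C(d,H,f)$ such that the following holds for every strategy.*

*(i) Every call of LOCAL halts almost surely. The sequence of queries and answers has the same law as when the strategy is run on a sample path of $X$.*

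*(ii) The expected total time, searches excluded, is at most $C\,\mathbb E\{N\}$.*

*(iii) With searches included, the expected total time is at most $C\,\mathbb E\{N\log(N+1)\}$. It is at most $C\,\mathbb E\{N\}$ if every query after the first comes with a hint.*

**PROOF.** We may fix the private randomness of the strategy. Halting follows from Lemmas 2, 4, 5 and 7.

*Exactness.* Consider the $k$-th update of query $n$, regarded as void if it does not take place. We prove by induction that after it, $Z^*$ is i.i.d. normal, and the first $n-1$ answers given are those obtained by running the strategy on $X_{Z^*}$. Initially $Z^*=Z$, and there are no answers.

The site to be updated is determined by the first $n-1$ answers. By the induction hypothesis, it is therefore a function of the current $Z^*$. Let $\Omega_\lambda$ be the set of tame arrays for which this site is $\lambda$.

If $z\in\Omega_\lambda$, then $X_{z+cQ_\lambda}=X_z+ch_\lambda$. By Lemma 3, this function agrees with $X_z$ near the first $n-1$ queries. The strategy makes the same first $n$ queries on both functions, and receives the same first $n-1$ answers. Hence $\Omega_\lambda$ is a union of lines with direction $Q_\lambda$.

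The move (10) stays on these lines and preserves the i.i.d. normal law. It therefore preserves the restriction of that law to $\Omega_\lambda$. By Lemma 7, UPDATE performs exactly this move. Summing over the countably many $\lambda$, and over the void case, proves the induction step.

Query $n$ has at most $Cn$ updates. After the last one, (9) shows that the $n$-th answer is also that of $X_{Z^*}$. This starts the induction for query $n+1$. Since $X_{Z^*}$ has the law of $X$, part (i) follows.

*Time.* The difficulty is that a strategy may steer towards sites where $M_\lambda$ is large. We charge the extra work to the points of $\Pi$ that cause it.

Let $T$ be the total number of steps in all updates, and put $T^{(j)}=\min(T,j)$. Let $\mathcal U_j$ be the set of sites whose update makes its initial call of INSPECT within the first $j$ steps. Membership in $\mathcal U_j$ is decided before the rest of that update is run. By Lemma 7,
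$$\mathbb E\{T^{(j)}\}\le C\,\mathbb E\Big\{\sum_{\lambda\in\mathcal U_j}e^{C_3M_\lambda}\Big\}.$$

Fix $y_0\ge1$. By Lemma 4, the sites with $M_\lambda\le y_0$ contribute at most $CNe^{C_3y_0}$ to the sum. If $M_\lambda>y_0$, then $M_\lambda=y$ for a point $(\nu,y)$ recorded within the first $j$ steps, and $\lambda\in\mathcal B(\nu,y)$. No site is updated twice. By (2), one such point therefore accounts for at most $Ce^{(C_3+d+1)y}$.

Given the past of the computation, the points recorded by one call of INSPECT account on average for at most
$$\epsilon(y_0)=C\int_{y_0}^\infty e^{(C_3+d+1)y}\,ye^{-y^2/4}\,dy.$$
There are at most $T^{(j)}$ calls in the first $j$ steps. Summing these conditional expectations gives
$$\mathbb E\{T^{(j)}\}\le Ce^{C_3y_0}\,\mathbb E\{N\}+C\epsilon(y_0)\,\mathbb E\{T^{(j)}\},$$
where $C$ does not depend on $y_0$ or $j$.

Choose $y_0$ so that $C\epsilon(y_0)\le1/2$. As $T^{(j)}\le j$, the last term can be moved to the left. Letting $j\to\infty$ yields $\mathbb E\{T\}\le C\,\mathbb E\{N\}$. By Lemma 2, the expected time of these steps is at most $C\,\mathbb E\{T\}$. By Lemmas 4 and 5, all other work except searching takes time at most $CN$. This proves (ii), and (iii) follows from the last part of Lemma 5. $\square$

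The three tasks of the Introduction are special cases.

**COROLLARY.** *For the fields of Theorem 1, exact simulation is possible within the following expected times.*

*(i) Any $n$ points of $\mathbb R^d$, fixed or adaptively chosen, take time $O(n\log n)$, uniformly over the points.*

*(ii) For $d=1$, $n$ adaptive bisections starting from the interval $[0,1]$ take time $O(n)$, whatever their depth.*

*(iii) For any $\epsilon>0$, $n$ points of $\epsilon\mathbb Z^d$ take time $O(n)$, uniformly in $\epsilon$, if the first is the origin and each later one is specified as a lattice neighbor of an earlier one. This includes rectangular grids, and extrapolation in equal steps without a fixed horizon.*

**PROOF.** Part (i) is contained in the theorem. In (ii), either endpoint $t_j$ of the bisected interval provides a hint, because $|t_n-t_j|=\delta_n$ and $\delta_j$ is at least the length of the interval. In (iii), all $\delta_i$ are at least $\epsilon$, so the specified neighbor provides a hint. $\square$

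**Extensions.** The proof uses the field only through Lemma 1, so it applies to any Gaussian field that has such an expansion. Fractional Brownian bridges cost no more than the free process: for $d=1$, the process conditioned on $X(1)=b$ is
$$X(t)+\tfrac12\left(|t|^{2H}+1-|1-t|^{2H}\right)(b-X(1)).$$

Integer $H$ is not covered, because the contributions of distant levels in Lemma 6 then no longer decay. Our constants are large, and we have not implemented the method. A version with practical constants, and a uniform bound for each individual query, remain open.

## Appendix

**PROOF OF LEMMA 1.** Let $\vartheta$ be a smooth function that increases from $0$ on $(-\infty,1]$ to $\pi/2$ on $[2,\infty)$, built in the usual way from $e^{-1/x}$. Put
$$\eta_r(u)=\sin\vartheta(2\|u\|)\,\cos\vartheta(\|u\|),$$
omitting the sine factor at the top level. The support lies in $\|u\|\le2$. Below the top level it also lies in $\|u\|\ge1/2$. For $\omega\ne0$, we have $\sum_r\eta_r(r\omega)^2=1$.

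For $\nu=(r,x)$, let
$$e_\nu(\omega)=(r/2\pi)^{d/2}\eta_r(r\omega)e^{-i\omega\cdot x}.$$
Write $\langle g,g'\rangle=\int g\,\overline{g'}$. Parseval's identity on the cubes $[-\pi/r,\pi/r]^d$, summed over the levels, gives
$$\sum_\nu\langle g,e_\nu\rangle\langle e_\nu,g'\rangle=\langle g,g'\rangle,\qquad g,g'\in L^2.\tag{13}$$

Let $\hat h(\omega)=\int h(t)e^{-i\omega\cdot t}dt$. The function
$$\hat\chi(\omega)=\prod_i\left(\frac{\sin(\omega_i/2)}{\omega_i/2}\right)^{2m}$$
and each of its derivatives are $O((1+|\omega|)^{-2m})$. In particular, $g_\lambda=(2\pi)^{-d}\hat h_\lambda/\sqrt f$ is in $L^2$. Define
$$\Psi_\nu(t)=\int\sqrt{f(\omega)}\,e_\nu(\omega)e^{i\omega\cdot t}d\omega,\qquad Q_{\lambda\nu}=\langle g_\lambda,e_\nu\rangle.$$

Put $s_r(u)=\sqrt{r^{-d-2H}f(u/r)}$. On the support of $\eta_r$, the functions $s_r$ and $1/s_r$ and each of their derivatives are bounded uniformly in $r$. For $\nu=(r,x)$ and $\theta=r_\lambda/r$, a change of variables gives
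$$r^{|\alpha|-H}\partial^\alpha\Psi_\nu(t)=(2\pi)^{-d/2}\int(iu)^\alpha s_r(u)\eta_r(u)\,e^{iu\cdot(t-x)/r}\,du,$$
$$Q_{\lambda\nu}=(2\pi)^{-3d/2}\int\theta^{H+d}\hat\chi(\theta u)\frac{\eta_r(u)}{s_r(u)}\,e^{iu\cdot(x-x_\lambda)/r}\,du.$$
Both are real by symmetry. Integrating the first by parts $L$ times proves (i).

In the second integral, consider the derivatives of order at most $L$ of the factor in front of the exponential. For $\theta\le1$ they are bounded by $C\theta^{H+d}$. For $\theta>1$, $r$ is not the top level, so $\|u\|\ge1/2$ and they are bounded by
$$C\theta^{H+d+L-2m}\le C\theta^{-H-d}.$$
Since $1+|x-x_\lambda|/r\ge\Theta$, integration by parts proves the bound in (iii).

For tame $z$ and bounded $t$, part (i) shows that a level $r\le1$ contributes $O(r^{H-\ell}\log(2/r))$ to the series for $X_z$ and to its derivatives of order at most $\ell$. In case (F), the mean value theorem shows that a level $r>1$ contributes $O(r^{H-1}\log r)$. Both bounds are summable over the levels.

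Let $\varphi_t(\omega)$ be $\sqrt{f(\omega)}\,e^{-i\omega\cdot t}$ in case (S), and $\sqrt{f(\omega)}\,(e^{-i\omega\cdot t}-1)$ in case (F). Then $X_z(t)=\sum z_\nu\langle e_\nu,\varphi_t\rangle$. By (13), $X_Z$ has covariance $\langle\varphi_s,\varphi_t\rangle$, which is that of $X$. Also by (13), $X_{Q_\lambda}(t)=\langle g_\lambda,\varphi_t\rangle$, and Fourier inversion identifies this as $h_\lambda(t)$ or $h_\lambda(t)-h_\lambda(0)$. This completes (ii) and (iii).

Each number in (iv) has the form $G(y)=\int g(u)e^{iu\cdot y}du$. Here $g$ is smooth, supported in $[-2,2]^d$ and computable in constant time, and $|G(y)|\le C(1+|y|)^{-L}$ for all $y\in\mathbb R^d$. Take $R=C'\epsilon^{-1/L}$ with $C'$ large. If $|y|>R/2$, return zero. Otherwise, return the Riemann sum over $(2\pi/R)\mathbb Z^d$, which has $O(R^d)$ terms. By Poisson summation it equals $\sum_{k\in\mathbb Z^d}G(y+Rk)$. In both cases the error is at most $CR^{-L}\le\epsilon$. $\square$

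**PROOF OF LEMMA 5.** The first query needs no search, and all its lists below are empty.

*The search.* It produces an index $j<n$ with $|t_n-t_j|\le2\delta_n$. Let $r_0$ be the largest level not exceeding $|t_n-t_j|/(4K)$. The search also produces $j[8r_0]$, if $8r_0$ is a level.

Cole and Gottlieb (2006) give a data structure for $n$ points in a metric space of bounded doubling dimension. It supports insertions, and returns a point within twice the nearest-neighbor distance, each in time $O(\log n)$. This provides $j$. Let every query store the indices reached after $1,2,4,\ldots$ links, which takes time $O(\log n)$ to set up. Ranks increase along links, so binary search finds $j[8r_0]$ in time $O(\log n)$.

If hints are supplied, neither structure is needed. A hint $j$ either has the largest possible rank or satisfies $\rho_j\ge\delta_j/2\ge r_0$. Thus $j[8r_0]$ is at most three links away.

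*Nearby queries.* Define
$$\mathcal L(n,r)=\{i<n:\ i\in\mathcal N_r,\ |t_i-t_n|\le Kr\}.$$
By (4), this list has bounded size. After query $n$, for each of its busy levels $r$, we *register* the pair $(n,r)$ and the pairs $(i,r)$ with $i\in\mathcal L(n,r)$. The pair $(i,r)$ is stored under the key $(\log_2r,\lfloor t_i/r\rfloor)$, and by (4) distinct pairs have distinct keys.

Every query of finite rank is then registered at its rank. Moreover, two distinct members of $\mathcal N_r$ within distance $Kr$ are both registered at level $r$, because $r$ is busy for the later one.

We claim that each $i\in\mathcal L(n,r)$ either equals $j[8r]$ or is already registered at one of the levels $r,2r,4r,8r$. This is clear if $\rho_i\le8r$. Otherwise $i\in\mathcal N_{8r}$. Since $\delta_n\le Kr$, (5) gives
$$|t_{j[8r]}-t_i|\le16r+2Kr+Kr\le8Kr.$$
So either $i=j[8r]$, or both are registered at level $8r$. This proves the claim.

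Given $j[8r]$, a bounded number of table accesses therefore yields $\mathcal L(n,r)$. Doubling $r$ moves $j[8r]$ by at most one link. We compute the lists for $r=r_0,2r_0,\ldots$, and stop when the definition of the rank is met or the top level is reached. No smaller level can qualify, since $r_0<\delta_n/K$. At most $k_n+C$ levels are visited.

For a site of level $r\le\rho_n$ within $Ar$ of $t_n$, its owner and the owners of its parents lie in $\mathcal L(n,r)\cup\{n\}$. So the lists determine the new active sites and their representations (8), which we store in a table.

*Evaluation.* For $i\in\mathcal N_r$, let $\mathcal C(i,r)$ be the open cube $|t-t_i|<2r$. The *patch* $(i,r)$ is the restriction to this cube of the sum of $a_\lambda h_\lambda$ over the active sites of level at least $r$. It is a polynomial of bounded degree on each cell of the grid $r\mathbb Z^d$, so it is described by boundedly many numbers.

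Below the top level, $\mathcal C(i,r)\subseteq\mathcal C(i[2r],2r)$. A site of level $r$ whose support meets $\mathcal C(i,r)$ has an owner that is at most $i$. By the inclusion, the same holds at all coarser levels. Hence the patch never changes after query $i$.

Suppose that $r\le\rho_i$ is not busy for $i$, so that $\delta_i>Kr$. If the support of a site of level $r$ meets $\mathcal C(i,r)$, then that site and its parents have owners at most $i$ and within $Kr$ of $t_i$. All these owners equal $i$, and the site is not active. Thus the patch $(i,r)$ is a restriction of the patch at the lowest busy level of $i$, and can be recovered from it in constant time. For $i=1$ in case (F), the same argument shows that every patch is zero.

It therefore suffices to store patches at busy levels. We compute those of query $n$ in decreasing order of $r$. The patch $(n,r)$ is the restriction of the patch $(n[2r],2r)$, taken as zero if $r$ is the top level, plus boundedly many terms of level $r$ read from the table. This takes constant time per level. The last patch agrees with $F_n$ near $t_n$, and so gives $T_nF_n$. $\square$

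**PROOF OF LEMMA 6.** By Lemma 1(ii), and because $S_\mu$ vanishes on constants in case (F),
$$S_\mu(W)=\sum_\nu Z_\nu S_\mu(\Psi_\nu).$$
Let $\Delta$ refer to the pair $(\mu,\nu)$, and put
$$\sigma=\min(H-\ell,\ \ell+1-H)>0,\qquad R=1+\min_i|t_i-x_\nu|/r_\nu,$$
where $i$ runs over the queries in the representation (8) of $S_\mu$.

If $r_\nu\le r_\mu$, then (8) and Lemma 1(i) give
$$|S_\mu(\Psi_\nu)|\le C\Delta^{-(H-\ell)}R^{-L}.$$
If $r_\nu>r_\mu$, then $\mu$ is below the top level, so we may first subtract from $\Psi_\nu$ its Taylor polynomial of degree $\ell$ at $x_\mu$. The bound on derivatives of order $\ell+1$ then gives
$$|S_\mu(\Psi_\nu)|\le C\Delta^{-(\ell+1-H)}R^{-L}.$$
Since $D(\mu,\nu)\le C\Delta R$, in both cases
$$|Z_\nu S_\mu(\Psi_\nu)|\le CM\Delta^{-\sigma/2}R^{1-L}.$$

Each level has $O(y^d)$ sites with $R\le y$. As $L\ge2d+2$, the terms with $\Delta>\Delta_0$ or $R>R_0$ have total size at most $CM(\Delta_0^{-\sigma/2}+R_0^{-L/2})$. This is below $\epsilon/2$ for
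$$\Delta_0=(C'M/\epsilon)^{2/\sigma},\qquad R_0=(C'M/\epsilon)^{2/L},$$
with $C'$ large.

At most $CR_0^d\log(2\Delta_0)\le C(M/\epsilon)^{(2d+1)/L}$ terms remain, and they can be listed in that many steps. In each, $|Z_\nu|\le CM/\epsilon$. Also, $S_\mu(\Psi_\nu)$ is a combination of boundedly many of the numbers in Lemma 1(iv), with coefficients at most $C\Delta_0^H$. It suffices to compute each of these numbers to within $C^{-1}(\epsilon/M)^{3+2H/\sigma}$. The total number of steps is then at most $C(M/\epsilon)^\gamma$, with
$$\gamma=\frac{2d+1+d(3+2H/\sigma)}{L}.\qquad\square$$
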